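# Universal Safety Filters for Unknown Linear Systems with Bounded Inputs and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which unknown discrete-time linear systems can be kept safe with high probability at every time step when the inputs are bounded and the noise is Gaussian. Even with a known model, the plant must be stabilizable and have no eigenvalue outside the unit circle. We construct one safety filter that works for every such plant and every nominal controller. It needs no bound on the model or the noise covariance, no initial safe controller, and no feasibility or excitation assumption. At every time, including during learning, the state lies with probability at least $1-\delta$ in a ball of radius $O(\log^\nu(1/\delta))$, where $\nu$ is the size of the largest Jordan block on the unit circle ($\nu=1/2$ for stable plants). No controller that knows the plant achieves a better order. The result extends to noisy output measurements. For a prescribed safety set, a refined filter approaches the smallest long-run violation rate attainable with a known model.

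## I. Introduction

A safety filter modifies the inputs of a nominal controller so that the state stays in a prescribed set. Actuator limits are hard, whereas Gaussian noise is unbounded, so sooner or later the state leaves any bounded set for which the filter was designed. A guarantee that holds at all times must therefore describe how the filter recovers. If the plant is unknown, the recovery has to be learned with limited inputs, while each experiment may push the state further away.

Farokhi, Leong, Zamani, and Shames [1] proposed a filter for this setting, based on least squares and constraint tightening. Their guarantee covers one step. It requires known bounds on the model and the noise, a current state inside a known bounded set, and feasibility of the tightened program. Their tightening shrinks under persistence of excitation. They leave continued feasibility and noisy output measurements for future work.

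This paper removes these assumptions and identifies the limit of what can be guaranteed.

1. One filter keeps the state bounded in probability, uniformly in time, for *every* plant for which a controller with full knowledge can do so. Its tail bound $\exp(-cR^{1/\nu})$ has the optimal power of $R$ (Proposition 1 and Theorem 1).
2. The same holds when only noisy outputs are measured (Theorem 2).
3. For a given safety set, a projection-based version approaches the optimal violation rate of the known plant, whatever the nominal controller does (Theorem 3).

The main difficulty comes from repeated eigenvalues on the unit circle, as in a double integrator or cascaded resonators. After $N$ steps the state can have size $N^\nu$, and the model used to bring it back must become more accurate as $N$ grows. For the optimal tail, that model must be learned in $O(N)$ steps with failure probability $e^{-cN}$. We achieve this with experiments of doubling length, each of which certifies its own result.

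Predictive safety filters [2] and their adaptive versions [3] obtain recursive feasibility under bounded disturbances. Regret bounds for constrained control of unknown systems appear in [4]–[6]. The methods of [4], [5] start from a known uncertainty set and a known stabilizing or safe controller, and [6] treats chance constraints.

For a *known* noise-free plant, bounded inputs can stabilize globally exactly the class considered here [7]. Bounded variance under unbounded noise, again for known plants, is studied in [8]–[10]. We claim no novelty for that, or for the impossibility of controlling an exponentially unstable plant [9]. The closest results for *unknown* plants are those of Siriya, Zhu, Nešić, and Pu. They prove mean-square boundedness for scalar plants [11], and high-probability bounds in higher dimensions under a marginal stability assumption that excludes nontrivial Jordan blocks on the unit circle [12]. To our knowledge, no earlier controller covers the whole class without a model.

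Several ingredients are borrowed. Cycling through a dense list of guesses goes back to Mårtensson [13], although here a guess only starts the learning process. Designing inputs from the previous estimate on growing horizons appears in [14], and verification with backtracking is familiar from noisy search [15]. We also use input shaping [16], a greedy basis for convex bodies [17], and Luenberger's observer transformation [18].

Section II states the problem and Section III gives preliminary results. Section IV constructs the filter, Section V treats the optimal violation rate, and Section VI concludes. Proofs are in the appendices.

*Notation.* The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\rho(A)$ is the spectral radius. For a finite sequence, $\|f\|_2^2=\sum_t\|f[t]\|^2$. Positive constants $c,C$ may change from line to line. They may depend on the plant, the noise covariances, and the constraint sets, but not on time or on the nominal controller. Subscripts show further dependence.

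## II. Problem Formulation

Consider

$$x[k+1]=Ax[k]+Bu[k]+w[k],\qquad u[k]\in\mathcal U, \tag{1}$$

where $x[k]\in\mathbb R^n$, $u[k]\in\mathbb R^m$, and the $w[k]$ are i.i.d. $\mathcal N(0,W)$. The matrices $\Theta=[A\ B]$ and $W$ are unknown. The nominal input $\bar u[k]\in\mathcal U$ is any causal sequence.

**Assumption 1.** $W\succ0$. The set $\mathcal U$ is compact and contains the origin in its interior. The designer specifies a compact set $\mathcal X$ with nonempty interior, and $x[0]\in\mathcal X$.

We scale the inputs so that $\mathcal U$ contains the cube $\mathcal C=[-1,1]^m$. A filter is *universal* if its construction uses only $n$, $m$, $\mathcal U$, and $\mathcal X$.

**Problem 1.** Find a universal filter for which $\mathbb P\{\|x[k]\|\le R\}\ge1-\delta$ at all times $k$, for as many plants and with as small a radius $R$ as possible.

**Definition 1.** The plant is *recoverable* if $(A,B)$ is stabilizable and $\rho(A)\le1$. If $\rho(A)=1$, let $\nu$ be the size of the largest Jordan block whose eigenvalue has modulus one. If $\rho(A)<1$, let $\nu=1/2$.

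## III. Preliminary Results

We first record what is impossible even with full knowledge.

**Proposition 1.** Consider any causal controller with values in $\mathcal U$, which may depend on $(A,B,W)$.

(a) If the plant is not recoverable, then $\mathbb P\{\|x[k]\|\le R\}\to0$ for every $R$.

(b) If it is recoverable, then $\mathbb P\{\|x[k]\|>R\}\ge\exp(-CR^{1/\nu})$ for all $R\ge1$ and $k\ge R^{1/\nu}$.

*Proof:* See Appendix B.

From now on the plant is recoverable. To cover output measurements later, we analyze the slightly more general system

$$x[t+1]=Ax[t]+Bu[t]+w[t]+d[t]. \tag{2}$$

Here $x$ and $u$ are adapted to a filtration $(\mathcal F_t)$. The noise $w[t]$ is $\mathcal F_{t+1}$-measurable, independent of $\mathcal F_t$, and zero-mean Gaussian with covariance at most $rI$. The perturbation $d$ is arbitrary. System (1) has $d=0$.

For a horizon $M$, define

$$G_M=\sum_{t<M}A^t(A^t)^\top,\qquad \|x\|_M=(x^\top G_M^{-1}x)^{1/2}.$$

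Thus $\|x\|_M$ is the least $\|f\|_2$ among forcing sequences with $x=\sum_{t<M}A^{M-1-t}f[t]$. It is nonincreasing in $M$, is at most $\|x\|$, and satisfies

$$\Big\|A^jx+\sum_{t<j}A^{j-1-t}f[t]\Big\|_{M+j}\le\|x\|_M+\|f\|_2. \tag{3}$$

Let $\mathcal R_M$ be the set that the noise-free plant reaches from zero in $M$ steps with inputs in $\mathcal C$.

**Proposition 2.** There is $\lambda\in(0,1)$ such that the following hold for the noise-free plant and all $M\ge n$.

(a) If $x\in a\mathcal R_M$ and $L\ge2^na$ is an integer, then some input in $\mathcal C$ of length $nLM$ takes $x$ to zero.

(b) If $\|x\|_M\le2\sqrt M$ and $\kappa\ge C$ is an integer, then some input in $\mathcal C$ of length $\kappa M$ takes $x$ to a state of Euclidean norm at most $C\lambda^\kappa\sqrt M$.

*Proof:* See Appendix C.

The duration in (a) does not depend on the plant, which is what allows one schedule to serve all plants.

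For a model $\hat\Theta=[\hat A\ \hat B]$, let $\|\cdot\|_{M,\hat A}$ be the norm above computed from $\hat A$. The error of the model over horizon $M$ is

$$e_M(\hat\Theta)=\|\hat B-B\|+\sum_{t<M}\|(\hat A-A)A^t\|.$$

The operation $\mathrm{Steer}(M,j)$ applies, in open loop, an input in $\mathcal C$ of length $j$ that minimizes the $\|\cdot\|_{M,\hat A}$-norm of the terminal state predicted by $\hat\Theta$. This is a convex quadratic program.

**Proposition 3.** For each integer $L$ there is $C_L$ with the following property. Let $M\ge n$, $j\le LM$, and $C_Le_M(\hat\Theta)\le1$. If $\mathrm{Steer}(M,j)$ takes system (2) from $x$ to $x^+$, then

$$\|x^+\|_M\le4\min\|\bar x\|_M+C_L\Big[e_M(\hat\Theta)\big(\|x\|_M+\sqrt M\big)+Z+\|d\|_2\Big].$$

The minimum is over the terminal states $\bar x$ of the noise-free plant under inputs in $\mathcal C$ of length $j$, and $d$ is restricted to those $j$ steps. Given the past, $\mathbb E\{e^{cZ^2}\}\le2$.

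*Proof:* See Appendix C.

## IV. Data-Driven Safety Filter

The filter applies $u[k]=\bar u[k]$ whenever $x[k]\in\mathcal X$. When the state leaves $\mathcal X$, it starts the recovery routine of Section IV-B and runs it until the state returns. The input is always well defined and belongs to $\mathcal U$.

**Theorem 1.** This filter is universal. For every recoverable plant, every $W\succ0$, and every nominal controller,

$$\sup_{k\ge0}\ \mathbb P\{\|x[k]\|>R\}\le C\exp(-cR^{1/\nu}),\qquad\forall R\ge0. \tag{4}$$

*Proof:* See Appendix F.

Hence, for $\delta\le1/2$, any safety set containing the centered ball of radius $C\log^\nu(1/\delta)$ is respected with probability at least $1-\delta$ at each time. By Proposition 1, neither the class of plants nor the order of this radius can be improved. All moments of the state are bounded uniformly in time. A union bound gives the radius $C\log^\nu(T/\delta)$ for an entire trajectory of length $T$.

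### A. Self-Certifying Experiments

An *experiment of size* $M\ge n$ takes a current model $\hat\Theta$, a coarse model $\Theta_0$, and a threshold $\kappa$. It lasts $3nM$ steps.

1. *Design.* For $l=1,\dots,n$, choose a unit vector $p_l$ orthogonal to $b_1,\dots,b_{l-1}$. Set $u_l[t]=\operatorname{sign}((\hat A^{M-1-t}\hat B)^\top p_l)$ for $t<M$. Let $\hat\chi_l$ be the state that the model reaches from zero under $u_l$, and put $b_l=\hat\chi_l+p_l$.
2. *Run.* For each $l$, apply zero for $M$ steps, then $u_l$, then zero for $M$ steps.
3. *Fit.* With $z[t]=(x[t],u[t])$ and sums over this experiment only, compute
$$V=MI+\sum_tz[t]z[t]^\top,\qquad \hat\Theta_+=\Big(M\Theta_0+\sum_tx[t+1]z[t]^\top\Big)V^{-1}.$$
4. *Test.* With $E=[I_n\ 0]^\top$, accept $\hat\Theta_+=[\hat A_+\ \hat B_+]$ if
$$\sqrt M\sum_{t<M}\|V^{-1/2}E\hat A_+^{\,t}\|\le\kappa. \tag{5}$$

For the analysis, fix $\epsilon>0$ and call an experiment *disturbed* if $\|d\|_2^2>\epsilon^2M$ over its duration. Appendix D divides the other experiments into *noisy* and *clean* ones.

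**Proposition 4.** There are $\kappa_0,\epsilon_0>0$ such that the following hold whenever $\kappa\ge\kappa_0$, $\epsilon\le\epsilon_0/\kappa$, and $\|\Theta_0-\Theta\|\le\epsilon$.

(a) Given the past, and whatever the starting state, the experiment is noisy with probability at most $C_\epsilon e^{-c_\epsilon M}$.

(b) If it is clean and accepted, then $e_M(\hat\Theta_+)\le9\kappa\epsilon$.

(c) If it is clean and $e_M(\hat\Theta)\le\epsilon_0$, then it is accepted.

*Proof:* See Appendix D.

Part (b) makes no assumption on the model used in the design. A rejection at size $M$ can therefore be attributed to the experiment of size $M$ or the one of size $M/2$. An error in a short experiment cannot by itself waste a long one.

### B. Recovery Routine

A *guess* is a triple $(\kappa,M_0,\Theta_0)$, where $\kappa$ is a positive integer, $M_0\ge n$ is a power of two, and $\Theta_0$ is a rational matrix. Number the guesses $0,1,2,\dots$. Fix a power of two $K>(12n+1)(n2^n+1)$.

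Time is counted from the start of the recovery. *Attempt* $j\ge1$ has size $N=K^j$ and occupies the times $N\le t<KN$. It uses guess number $i$, where $j/2^i$ is an odd integer. Each guess thus recurs at a fixed period in $j$. An attempt has three phases.

1. *Learn*, until time $N'=(12n+1)N$. A *climb* starts with $\hat\Theta=\Theta_0$ and runs experiments of sizes $M_0,2M_0,\dots,N$, replacing $\hat\Theta$ by each accepted model. After a rejection, a new climb starts. Once size $N$ is accepted, keep that model and wait until time $N'$.
2. *Undo.* Apply $\mathrm{Steer}(N,n2^nN')$.
3. *Descend*, until time $KN$. Repeatedly find the least power of two $M\ge2n$ for which the current state satisfies $\|x\|_{M,\hat A}\le\sqrt M$, and apply $\mathrm{Steer}(M,\kappa M)$.

If $M_0>N$, or if no climb is completed by time $N'$, the attempt is abandoned. All unspecified inputs are zero.

**Proposition 5.** For system (2) there are $\kappa$, $M_0$, and $\eta>0$ with the following property. Consider an attempt of size $N$ with guess $(\kappa,M_0,\Theta_0)$, where $\|\Theta_0-\Theta\|\le\eta$ and $\|x[0]\|_N^2\le\eta N$. Outside an event of probability $Ce^{-cN}$,

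$$\sum_{t<KN}\|d[t]\|^2\le\eta N\quad\Longrightarrow\quad\#\{t\le KN:\|x[t]\|\le C\}\ge cN. \tag{6}$$

The same parameters and constants can be used for all plants $(SAS^{-1},SB)$ with $\|S-I\|\le1/2$.

*Proof:* See Appendix E.

### C. Noisy Output Measurements

Suppose that the filter observes only $y[k]=C_yx[k]+v[k]$. The $v[k]$ are i.i.d. zero-mean Gaussian, independent of $w$, with positive definite covariance. This covariance and $C_y$ are unknown, and $n$ is known.

Fix a compact set $\mathcal Y$ with nonempty interior. The filter applies the nominal input if $k<n$ or if $y[k-n],\dots,y[k-1]\in\mathcal Y$. Otherwise it runs the recovery routine until that condition holds again. A guess now includes two further rational matrices $F_0$ and $\Gamma_0$. With $\Theta_0=[A_0\ B_0]$, each attempt uses, in place of the state, the signal

$$\xi[t+1]=F_0\xi[t]+B_0u[t]+\Gamma_0y[t],\qquad\xi[0]=0,$$

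computed from the data recorded since the recovery began.

**Theorem 2.** This filter satisfies (4) for every recoverable plant with $(A,C_y)$ detectable and every nominal controller.

*Proof:* See Appendix G.

Detectability is necessary. Without it, the conditional covariance of the state given the outputs diverges, whatever inputs are applied.

## V. Learning the Optimal Violation Rate

Theorem 1 is optimal up to constants. We now return to state measurements, take $\mathcal X$ to be the safety set, and compare with the exact optimum

$$\delta^\star=\inf\ \liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb P\{x[k]\notin\mathcal X\}.$$

The infimum is over all causal controllers with values in $\mathcal U$ that know $(A,B,W)$.

Fix an integer $H\ge3$ and a slack $\sigma\ge0$. Put $\Lambda=\sqrt{\log H}$ and $\gamma=1-H^{-2}$. The *age* $a$ is the time since the last visit to $\mathcal X$, so $a=0$ inside $\mathcal X$. For a model $\theta$ of $(A,B,W)$, let $J_\theta(x,a)$, $0\le a\le H$, be the largest of the available values

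$$Q_\theta(x,a,u)=\mathbf 1\{a=0\}+\gamma\,\mathbb E_\theta\{J_\theta(x^+,a^+)\},\qquad u\in\mathcal U,\ a<H,$$

$$Q_\theta(x,a,\mathrm{recover})=\gamma^{\Lambda a}\inf_{x'\in\mathcal X}J_\theta(x',0),\qquad a\ge1.$$

These equations define a contraction, so they have a unique bounded solution. It counts discounted safe steps when a recovery started at age $a$ is charged $\Lambda a$ time steps.

Outside recoveries, the filter uses its current estimate $\theta_k$ and solves

$$u[k]\in\arg\min_{u\in\mathcal U}\|u-\bar u[k]\|\quad\text{s.t.}\quad Q_{\theta_k}(x[k],a[k],u)\ge J_{\theta_k}(x[k],a[k])-\sigma. \tag{7}$$

This program is always feasible inside $\mathcal X$. If it is infeasible, or if $a[k]=H$, the filter runs the recovery routine until the state returns to $\mathcal X$.

There is one exception, whose frequency tends to zero. One step after the $j^2$-th visit to $\mathcal X$, the filter applies a uniformly random vertex of $\mathcal C$ and stores the resulting transition. After $j$ stored transitions, $\theta_k$ consists of their ridge least-squares fit and of the residual covariance plus $I/j$. Initially $\theta_k=(0,0,I)$.

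**Theorem 3.** For every recoverable plant and every nominal controller, this filter satisfies (4), with constants depending on $H$. Moreover, almost surely, $\theta_k\to(A,B,W)$ and

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbf 1\{x[k]\notin\mathcal X\}\le\delta^\star+\sigma+\frac C{\sqrt{\log H}},$$

where $C$ does not depend on $H$ or $\sigma$.

*Proof:* See Appendix H.

Thus every long-run violation rate above $\delta^\star$ is attained without a model once $H$ is large and $\sigma$ is small. The slack is the part of the violation budget handed to the nominal controller.

**Remark 1.** These theorems establish what is achievable and are not tuned for practice. The recovery routine needs only linear algebra and convex quadratic programs, but the list of guesses makes its constants very large. Theorem 3 also requires dynamic programming, and its comparison with $\delta^\star$ concerns the frequency of violations rather than each time step.

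## VI. Conclusions

With bounded inputs and Gaussian noise, ignorance of a linear plant changes neither the class of plants that can be kept safe nor the order of the smallest achievable safety radius. This remains true with noisy outputs. With state measurements, the optimal long-run violation rate can also be approached. Practical constants and convergence rates for Theorem 3 remain open.

## Appendix A. Useful Lemmas

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus one, and let $\Pi_s=I-\Pi$. Fix $\lambda\in(0,1)$ with $\|A^t\Pi_s\|\le C\lambda^t$. Define

$$g_M(p)=\sum_{t<M}\|p^\top A^t\|,\qquad h_M(p)=\sum_{t<M}\|B^\top(A^t)^\top p\|_1.$$

Note that $h_M$ is the support function of $\mathcal R_M$.

**Lemma 1.** Let $M\ge n$, and let $X,Y$ be matrices of compatible sizes.

(a) For $q\in\{1,2\}$, $\sum_{t<LM}\|XA^tY\|^q\le C_L\sum_{t<M}\|XA^tY\|^q$. Hence $\|x\|_M\le C_L\|x\|_{LM}$ and $e_{LM}\le C_Le_M$.

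(b) $M\|X\Pi Y\|\le C\sum_{t<M}\|XA^t\Pi Y\|$.

(c) $|p^\top\Pi x|\le CM^{-1/2}\|x\|_M\,h_M(\Pi^\top p)$, and $h_M(\Pi^\top p)+g_M(p)\le C(h_M(p)+\|p\|)$.

*Proof:* (a) Put $s=\lfloor M/n\rfloor$. Every $t<LM$ equals $t_0+js$ with $t_0<s$ and $j<2nL$. The characteristic polynomial of $A^s$ has coefficients of modulus at most $2^n$. By Cayley–Hamilton, $A^{js}$ is a combination of $I,A^s,\dots,A^{(n-1)s}$ with coefficients bounded in terms of $n$ and $L$. Since $t_0+(n-1)s<M$, summing gives the inequality. It implies $G_{LM}\preceq C_LG_M$ and both consequences.

(b) For every $s\ge1$, the characteristic polynomial of $A^s$ on the range of $\Pi$ has a constant term of modulus one. Hence $\Pi=\sum_{j=1}^nc_jA^{js}\Pi$ with $|c_j|\le2^n$. Take norms, sum over $s=1,\dots,M$, and use (a). Each power of $A$ occurs at most $n$ times.

(c) Stabilizability gives matrices $Y_j$ with $\Pi=\sum_{j<n}A^j\Pi BY_j$. By (b) and (a),

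$$M\max_{t<M}\|p^\top A^t\Pi\|\le C\sum_{t<2M}\|p^\top A^t\Pi\|\le Ch_M(\Pi^\top p).$$

The first claim follows by Cauchy–Schwarz. For the second, replacing $p$ by $\Pi^\top p$ changes $g_M$ and $h_M$ by at most $C\|p\|$. ∎

**Lemma 2.** Let $M\ge n$ and write $e_M=e_M(\hat\Theta)$.

(a) If $\sum_{t<M}\|(A_1-A_2)A_2^t\|\le1/2$, then $\sum_{t<M}\|XA_1^t\|\le2\sum_{t<M}\|XA_2^t\|$ for every $X$.

(b) If $e_M\le1/2$, then $\frac12\|x\|_M\le\|x\|_{M,\hat A}\le2\|x\|_M$. Also, the states $\chi$ and $\hat\chi$ that the noise-free plant and the model reach from zero, under the same input in $\mathcal C$ of length $M$, satisfy $|p^\top(\chi-\hat\chi)|\le Ce_Mg_M(p)$.

(c) Let $j\le LM$ and $C_Le_M\le1$. From the same state $x$ and under the same input in $\mathcal C$ of length $j$, the terminal states of the model and the noise-free plant differ by at most $C_Le_M(\|x\|_M+\sqrt M)$ in $\|\cdot\|_M$.

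*Proof:* For (a), multiply $A_1^t=A_2^t+\sum_{i<t}A_1^{t-1-i}(A_1-A_2)A_2^i$ by $X$, take norms, and sum over $t$.

Put $\Delta=\hat A-A$. A trajectory $x$ of $A$, started at zero with forcing $f$, is a trajectory of $\hat A$ with forcing $f-\Delta x$. Over $M$ steps, Young's inequality gives $\|\Delta x\|_2\le e_M\|f\|_2$. Conversely, a trajectory $\hat x$ of $\hat A$ with forcing $f$ is a trajectory of $A$ with forcing $f+\Delta\hat x$. Then $\|\Delta\hat x\|_2\le e_M\|f+\Delta\hat x\|_2$, so $\|\Delta\hat x\|_2\le2e_M\|f\|_2$. Both bounds also hold in the supremum norm. This proves (b).

For (c), write $x$ as the response of $A$ to a forcing $f$ of length $M$ with $\|f\|_2=\|x\|_M$. It is also the response of $\hat A$ to some $f'$ with $\|f'-f\|_2\le e_M\|f\|_2$. The predicted terminal state is the response of $\hat A$ to the concatenation $(f',\hat Bu)$. It is therefore the response of $A$ to a forcing within $Ce_{M+j}(\|x\|_M+\sqrt j)$ of $(f,Bu)$. Apply Lemma 1(a). ∎

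**Lemma 3.** Suppose that a random set of times $\mathcal T\ni0$ satisfies, for all $s$ and $t$,

$$\mathbb P\{s\in\mathcal T,\ \|x[s]\|>t\}+\mathbb P\{s\in\mathcal T,\ \mathcal T\cap(s,s+t]=\emptyset\}\le Ce^{-ct}.$$

Then (4) holds.

*Proof:* If $\rho(A)<1$, the state is a bounded vector plus a Gaussian vector of bounded covariance, so (4) holds. Otherwise fix $j\ge1$, and let $s$ be the last element of $\mathcal T$ not exceeding $k$. A union bound gives $\mathbb P\{k-s>j\}\le Ce^{-cj}$. If $k-s\le j$, then

$$\|x[k]\|\le Cj^{\nu-1}\Big(\|x[s]\|+j+\sum_{\max(k-j,0)\le t<k}\|w[t]\|\Big).$$

This is at most $Cj^\nu$ outside an event of probability $Cje^{-cj}$. Take $j=\lfloor cR^{1/\nu}\rfloor$. ∎

## Appendix B. Proof of Proposition 1

(a) Suppose that $p^*A=\mu p^*$ with $p\ne0$ and $|\mu|>1$. Then

$$|p^*x[k+j]|\ge|\mu|^j\Big(|p^*x[k]|-\sum_{i\ge0}|\mu|^{-i-1}\big(C+|p^*w[k+i]|\big)\Big).$$

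Choose $R_0$ so that the series is at most $R_0$ with probability at least $1/2$. Given any past, the next state satisfies $|p^*x|>2R_0$ with probability at least $c$. The conditional probability of $\|x[k]\|\to\infty$ is therefore always at least $c/2$. By Lévy's zero–one law, this event has probability one.

In the remaining case there is a left eigenvector with $|\mu|=1$ and $p^*B=0$. Then $p^*x[k]$ is Gaussian with variance growing linearly in $k$.

(b) If $\rho(A)<1$, the last noise term alone gives the bound. Otherwise let $j=\lceil R^{1/\nu}\rceil$, and choose a unit vector $p$ with $p^\top G_jp\ge cj^{2\nu-1}$. The last $j$ inputs contribute at most $Cj^\nu$ to $|p^\top x[k]|$. The last $j$ noise terms contribute a centered Gaussian variable of variance at least $cj^{2\nu-1}$, independent of $x[k-j]$. Shifting a centered Gaussian does not decrease its probability of leaving a symmetric interval. Thus $|p^\top x[k]|>R$ with probability at least $e^{-Cj}$. ∎

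## Appendix C. Proofs of Propositions 2 and 3

*Proposition 2(a).* Let $x$ be reached from zero by an input $\tilde u$ in $a\mathcal C$ of length $M$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A^M$, and define the real polynomial

$$q(\zeta)=\prod_{i=1}^n\Big(\zeta^L-\frac1L\sum_{j=1}^L\mu_i^j\zeta^{L-j}\Big)=\zeta^{nL}+\sum_{j=1}^{nL}q_j\zeta^{nL-j}.$$

The $i$-th factor vanishes at $\mu_i$, so $q(A^M)=0$. The nonleading coefficients of each factor have modulus at most $1/L$ and total modulus at most one. Hence $|q_j|\le2^n/L$. Apply $q_j\tilde u$ in the $j$-th block of $M$ steps. These inputs lie in $\mathcal C$, and the terminal state is $q(A^M)x=0$.

*Proposition 2(b).* By Lemma 1(c) and a comparison of support functions, $\Pi x\in C\,\Pi\mathcal R_M$. Thus $x=x'+x''$ with $x'\in C\mathcal R_M$ and $x''=\Pi_s(x-x')$, so that $\|x''\|\le C\sqrt M$. Cancel $x'$ by part (a) and then apply zero. The terminal state is $A^{\kappa M}x''$.

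*Proposition 3.* Compare the chosen input with the best input for the noise-free plant. Passing between the two norms twice, by Lemma 2(b), gives the factor four. Lemma 2(c) bounds the prediction errors of the two inputs. Finally, let $\omega$ be the response to $w$ over the $j$ steps, and put $Z=\|\omega\|_j$. The vector $G_j^{-1/2}\omega$ is centered Gaussian with covariance at most $rI$. By Lemma 1(a), the responses to $w$ and $d$ contribute at most $C_L(Z+\|d\|_2)$. ∎

## Appendix D. Proof of Proposition 4

Count time from the start of the experiment, and let $\omega[t]=\sum_{i<t}A^{t-1-i}w[i]$. An undisturbed experiment is *clean* if

$$\sum_t\|w[t]\|\le C_0M,\qquad\max_t\|\omega[t]\|_M\le\epsilon\sqrt M,\qquad\Big\|\sum_tw[t]z[t]^\top V^{-1/2}\Big\|\le\epsilon\sqrt M, \tag{8}$$

and *noisy* otherwise. Here $C_0$ is a large constant independent of $\epsilon$.

(a) The first two conditions fail with exponentially small probability, by Gaussian tail bounds and Lemma 1(a).

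For the third we use [19, Theorem 1]. Let $V_0\succ0$ be fixed at the start, and put $\bar V=V_0+\sum_tz[t]z[t]^\top$. For each coordinate $i$, with probability at least $1-\delta$,

$$\Big\|\bar V^{-1/2}\sum_tw_i[t]z[t]\Big\|^2\le r\log\frac{\det\bar V}{\delta^2\det V_0}.$$

Let $\Xi=I+\sum_t(EA^tx[0])(EA^tx[0])^\top$. If the experiment is undisturbed and the first condition in (8) holds, then $\|z[t]-EA^tx[0]\|\le CM^n$. Consequently $V\preceq\beta\Xi$ and $\Xi\preceq\beta V$, with $\beta=CM^{2n+1}$. The choice $V_0=\Xi/\beta$ gives $\bar V\preceq2V\preceq2\beta^2V_0$. The square of the third quantity in (8) is then at most $C(1+\log M+\log(1/\delta))$, uniformly in $x[0]$. Take $\delta=e^{-c\epsilon^2M}$, and absorb small $M$ into $C_\epsilon$.

(b) We have $(\hat\Theta_+-\Theta)V=M(\Theta_0-\Theta)+\sum_t(w[t]+d[t])z[t]^\top$. In a clean experiment this gives $\|(\hat\Theta_+-\Theta)V^{1/2}\|\le3\epsilon\sqrt M$. Hence, for every matrix $X$,

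$$\|\hat B_+-B\|\le3\epsilon,\qquad\|(\hat A_+-A)X\|\le3\epsilon\sqrt M\,\|V^{-1/2}EX\|. \tag{9}$$

If (5) holds, then $\sum_{t<M}\|(\hat A_+-A)\hat A_+^t\|\le3\kappa\epsilon\le1/2$. Lemma 2(a) yields $e_M(\hat\Theta_+)\le3\epsilon+6\kappa\epsilon\le9\kappa\epsilon$.

(c) Fix $q=(p,p')\in\mathbb R^n\times\mathbb R^m$ and put $F=(q^\top Vq/M)^{1/2}\ge\|q\|$. We claim that

$$g_M(p)\le C_1F. \tag{10}$$

Since the inputs are bounded, $\sum_t|p^\top x[t]|\le CMF$. Write $x=\bar x+\tilde x$, where $\tilde x$ is the response to $w+d$. Cleanliness gives $\|\tilde x[t]\|_M\le C\epsilon\sqrt M$ and $\sum_t\|\Pi_s\tilde x[t]\|\le CM$. By Lemma 1(c),

$$\sum_t|p^\top\bar x[t]|\le CM\bar F,\qquad\bar F:=F+\epsilon h_M(p).$$

Let $\chi_l$ be the true response to $u_l$, and let $x'$ be the value of $\bar x$ at the start of the $l$-th block of $3M$ steps. During the first rest period, $\bar x$ takes the values $A^tx'$, $t<M$. During the second it takes the values $A^{2M+t}x'+A^t\chi_l$. Lemma 1(a) bounds the contribution of $x'$ in the second period by its contribution in the first. Therefore

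$$\sum_{t<M}|p^\top A^t\chi_l|\le CM\bar F.$$

As $\|\Pi_s\chi_l\|\le C$, Lemma 1(b) gives $|p^\top\chi_l|\le C\bar F$.

Let $\mathcal B$ be the sum of the model's $M$-step reachable set and the unit ball. The vector $b_l$ maximizes $p_l^\top b$ over this symmetric set, $p_l^\top b_l\ge1$, and $p_l^\top b_i=0$ for $i<l$. Thus the $b_l$ form a basis. The coefficients of any $b=\sum_lc_lb_l\in\mathcal B$ satisfy $|c_l|\le1+\sum_{i>l}|c_i|$, so $\sum_l|c_l|\le2^n$. The support function of $\mathcal B$ at $p$ is therefore at most $2^n(\max_l|p^\top\hat\chi_l|+\|p\|)$. By Lemmas 2(b) and 1(c),

$$h_M(p)\le CF+C\big(\epsilon+e_M(\hat\Theta)\big)h_M(p).$$

For small $\epsilon_0$ the last term can be absorbed, and Lemma 1(c) gives (10).

Applying (10) to the rows of $V^{-1/2}$ shows that

$$\sqrt M\sum_{t<M}\|V^{-1/2}EA^t\|\le(n+m)C_1=:\kappa_0/2.$$

By (9), $\sum_{t<M}\|(\hat A_+-A)A^t\|\le1/2$. Lemma 2(a) now gives (5). ∎

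## Appendix E. Proof of Proposition 5

We choose, in this order, $\kappa$ large, $\epsilon$ small, $M_0$ large, and $\eta\le\epsilon^2$ small. An event is *negligible* if its probability is exponentially small in $N$, with constants that may depend on these choices. We may assume that $N$ is large. Pathwise statements below are made under the bound on $d$ in (6).

*Step 1: learning.* Choose $\epsilon$ so that $e_M\le9\kappa\epsilon$ implies $e_{2M}\le\epsilon_0$, and choose $\eta$ so that $e_{M_0}(\Theta_0)\le\epsilon_0$. By Proposition 4(b) and (c), a climb rejected at size $M$ contains an experiment of size $M$ or $M/2$ that is not clean. Such a climb lasts fewer than $6nM$ steps.

Suppose that the deadline is missed. The phase lasts $12nN$ steps and the unfinished climb takes fewer than $6nN$. Hence the experiments that are not clean have total size above $N/2$. The disturbed ones have total size at most $\eta N/\epsilon^2$.

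Let $Y_i$ be the total size of the completed noisy experiments in climb $i$. Put $\Phi_i=e^{c_\epsilon Y_i/4}$ if $Y_i>0$, and $\Phi_i=1/2$ otherwise. Since $Y_i$ is at most twice the largest noisy size, Proposition 4(a) gives

$$\mathbb E\{\Phi_i\mid\text{past}\}\le\frac12+\sum_{M\ge M_0}C_\epsilon e^{-c_\epsilon M/2}\le1$$

for large $M_0$. The product of the $\Phi_i$ over all climbs begun thus has mean at most one.

If the deadline is missed, then $\sum_iY_i\ge N/2-\eta N/\epsilon^2$. Also, at most $1+\eta N/\epsilon^2$ climbs have $Y_i=0$, because each such rejected climb contains a disturbed experiment. For small $\eta$ the product is then exponentially large in $N$. By Markov's inequality, this event is negligible.

At most four experiments of size $N$ fit into the phase, and none is disturbed. By Proposition 4(a) and (b), outside a negligible event the final model satisfies

$$e_N(\hat\Theta)\le9\kappa\epsilon. \tag{11}$$

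*Step 2: undoing.* All inputs since the start of the recovery lie in $\mathcal C$, including those of earlier attempts. Hence $x[N']=\chi+\chi'$, where $\chi\in\mathcal R_{N'}$ and $\chi'$ is the response to $x[0]$, $w$, and $d$. By (3), $\|\chi'\|_{N+N'}\le3\epsilon\sqrt N$ outside a negligible event. In particular, $\|x[N']\|_N\le C\sqrt N$.

Proposition 2(a) provides an input of length $n2^nN'$ that cancels $\chi$. By (3) and Lemma 1(a), what remains has $\|\cdot\|_N$-norm at most $C\epsilon\sqrt N$. By Proposition 3 and (11), outside a negligible event the phase ends with $\|x\|_N\le C\kappa\epsilon\sqrt N$.

Let $M$ be the largest power of two not exceeding $N/(4\kappa)$. Lemmas 1(a) and 2(b) give $\|x\|_{M,\hat A}\le C_\kappa\epsilon\sqrt M\le\sqrt M$. The first horizon of the descent therefore satisfies $M_1\le N/(4\kappa)$.

*Step 3: descending.* Consider stage $i$, with horizon $M_i\le N$ and perturbation sequence $d_i$. It starts with $\|x\|_{M_i}\le2\sqrt{M_i}$. Propositions 2(b) and 3, with Lemmas 1(a) and 2(b), give

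$$\|x^+\|_{M_i/2,\hat A}\le(C\lambda^\kappa+C_\kappa\epsilon)\sqrt{M_i}+C_\kappa(Z_i+\|d_i\|_2).$$

Choose $\kappa$ and then $\epsilon$ so that the first term is at most $\frac12\sqrt{M_i/2}$. Since the norms decrease with the horizon,

$$M_{i+1}\le\tfrac12M_i+C_\kappa(1+Z_i^2+\|d_i\|_2^2).$$

After $s$ completed stages with horizons at most $N$, it follows that

$$\sum_{i\le s+1}M_i\le\frac N{2\kappa}+2C_\kappa\Big(s+\sum_{i\le s}Z_i^2+\eta N\Big).$$

Put $s^*=\lfloor c_1N\rfloor$, and set $Z_i=0$ for stages that never begin. For small $c_1$ and $\eta$, the moment bound on the $Z_i$ shows that, outside a negligible event, the last term is at most $N/(2\kappa)$ for all $s\le s^*$. The phase lasts at least $N$ steps. By induction, $s^*$ stages are completed and $\kappa\sum_{i\le s^*}M_i\le N$. At least half of them have $M_i\le2N/(\kappa s^*)\le C$, and so start with $\|x\|\le C$. This proves (6).

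The plant entered only through $\|B\|$, the constants of Lemma 1, and the bounds $\|A^t\Pi_s\|\le C\lambda^t$ and $\|A^t\|\le C(1+t)^{n-1}$. These are uniform under similarities with $\|S-I\|\le1/2$. ∎

## Appendix F. Proof of Theorem 1

Fix a guess satisfying Proposition 5. Let $D$ be the duration of a recovery started at a state $x$ with $\|x\|_M^2\le M$. For the analysis, let the routine continue after $\mathcal X$ is reached.

The guess recurs at a fixed period. So for every $t\ge CM$ it is used in an attempt whose size satisfies $N\ge\max(M/\eta,ct)$ and $KN<t$. Outside an event of probability $Ce^{-ct}$, Proposition 5 then provides at least $ct$ times before $t$ at which the state has norm at most $C$. From each of them, the next state lies in $\mathcal X$ with conditional probability at least $c$, because $W\succ0$. Therefore

$$\mathbb P\{D>t\}\le Ce^{-ct},\qquad t\ge CM.$$

Now let $x[s]\in\mathcal X$. For any inputs in $\mathcal U$, (3) gives $\|x[s+a]\|_{a+1}^2\le C(a+Z^2)$ with $\mathbb E\{e^{cZ^2}\mid\mathcal F_s\}\le2$. Taking $M=\lfloor ct\rfloor$ above, we obtain for the excursion that follows time $s$

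$$\mathbb P\{\text{a recovery starts at age }a\text{ and }D>t\mid\mathcal F_s\}\le Ce^{-ct},\qquad t\ge Ca. \tag{12}$$

The filter of Theorem 1 always has $a=1$. Apply Lemma 3 with $\mathcal T=\{k:x[k]\in\mathcal X\}$. ∎

## Appendix G. Proof of Theorem 2

Condition on the true state at the start of a recovery, call it $x[0]$, and let $\mathcal F_t$ be generated by $y[0],\dots,y[t-1]$. For the analysis only, introduce the Kalman predictor

$$\hat x[t+1]=A\hat x[t]+Bu[t]+\Gamma[t]\tilde y[t],\qquad\tilde y[t]=y[t]-C_y\hat x[t],\qquad\hat x[0]=x[0].$$

The innovation $\tilde y[t]$ is Gaussian and independent of $\mathcal F_t$. Under detectability and positive definite noise covariances, the error and innovation covariances are bounded, $\Gamma[t]\to\Gamma$, and $F=A-\Gamma C_y$ has $\rho(F)<1$ [20].

Take a guess for which $(\Theta_0,F_0,\Gamma_0)$ is within a small distance $\beta$ of $(\Theta,F,\Gamma)$. With $A$ inverted on the range of $\Pi$, define

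$$S=\Pi_s+\sum_{j\ge0}F_0^j\Gamma_0C_yA^{-j-1}\Pi,\qquad\Delta=F_0S+\Gamma_0C_y-SA.$$

Direct substitution gives $\Delta\Pi=0$. At $(F_0,\Gamma_0)=(F,\Gamma)$ the series telescopes to $\Pi$. Hence $\|S-I\|+\|\Delta\|\le C\beta$.

The difference $\zeta=\xi-S\hat x$ satisfies

$$\zeta[t+1]=F_0\zeta[t]+\Delta\Pi_s\hat x[t]+(B_0-SB)u[t]+(\Gamma_0-S\Gamma[t])\tilde y[t].$$

Only the stable part of $\hat x$ enters this recursion. Therefore

$$\sum_{t\le KN}\|\zeta[t]\|^2\le C\|x[0]\|^2+C\beta^2N+C\sum_{t<KN}\big(\beta^2+\|\Gamma[t]-\Gamma\|^2\big)\|\tilde y[t]\|^2.$$

If $N\ge\|x[0]\|^2/\beta^2$, this is at most $C\beta^2N$ outside an event of probability $C_\beta e^{-c_\beta N}$. Moreover,

$$\xi[t+1]=SAS^{-1}\xi[t]+SBu[t]+S\Gamma[t]\tilde y[t]+d[t],\qquad d[t]=\zeta[t+1]-SAS^{-1}\zeta[t].$$

This is a system of the form (2) with measured state $\xi$ and $\xi[0]=0$. The parameters $\kappa,M_0,\eta$ of Proposition 5 are uniform in $S$, so the proposition applies once $\beta$ is small enough.

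Except with exponentially small probability, $cN$ times thus have $\|\xi[t]\|\le C$. By the bound on $\zeta$, half of them have $\|\hat x[t]\|\le C$ for a larger $C$. At such a time, the next $n$ outputs all lie in $\mathcal Y$ with conditional probability at least $c$. Keeping only times that are at least $n$ apart and arguing as in Appendix F gives

$$\mathbb P\{D>t\}\le Ce^{-ct},\qquad t\ge C(1+\|x[0]\|^2). \tag{13}$$

Return to absolute time, and let $\mathcal T$ be the set of times outside recoveries. Under any inputs, $\Pi_sx[k]$ is a bounded vector plus a Gaussian vector of bounded covariance. By detectability, $\Pi x[k]$ is a fixed linear function of $\Pi_sx[k-n]$ and the preceding $n$ outputs, inputs, and noises. Hence

$$\mathbb P\{k\in\mathcal T,\ \|x[k]\|^2+\|x[k+1]\|^2>t\}\le Ce^{-ct},$$

and this is immediate for $k<n$. Together with (13), it verifies the hypothesis of Lemma 3. ∎

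## Appendix H. Proof of Theorem 3

Every excursion ends or starts a recovery by age $H$. Thus (12) and Lemma 3 give (4), and $\mathcal X$ is visited infinitely often.

*Consistency.* Conditional on the past at the preceding visit, each stored regressor has second moment at least $\operatorname{diag}(W,I)$ and bounded fourth moment. The martingale strong law gives $\theta_k\to\theta:=(A,B,W)$.

As the model tends to $\theta$, the Gaussian transition laws converge in total variation and remain tight, uniformly over bounded sets of $(x,u)$. By induction, each value iterate converges locally uniformly. So do the values $Q$, since the contraction factor is fixed.

Let $\varepsilon_k\le H^2$ be the largest difference between $Q_{\theta_k}$ and $Q_\theta$ over the actions available at a decision time $k$. At such times $\|x[k]\|\le C_H(1+\sum_{j=1}^{\min(H,k)}\|w[k-j]\|)$. It follows that $\sum_{k<T}\varepsilon_k=o(T)$ almost surely.

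*The value function.* Let $J_-$ and $J_+$ be the infimum and supremum of $J_\theta$ on $\mathcal X$. We have $0\le J_\theta\le(1-\gamma)^{-1}$. Outside $\mathcal X$, $J_\theta\le\gamma\sup J_\theta$, so $J_+$ is the global supremum. The recovery option gives $J_\theta(x,a)\ge J_--\Lambda a$.

Under the same input, the transition laws from any two points of $\mathcal X$ have total variation distance at most $1-c$. Hence $J_+-J_-\le(1-c)(J_+-J_-+\Lambda)$. Put $\phi=J_\theta-J_-$ and $\mu=(1-\gamma)J_-\in[0,1]$. Then

$$-\Lambda a\le\phi(x,a)\le C\Lambda,$$

$$Q_\theta(x,a,u)-J_\theta(x,a)=\mathbf 1\{a=0\}+\mathbb E\{\phi(x^+,a^+)\}-\phi(x,a)-\mu+O(\Lambda/H). \tag{14}$$

*Comparison with any controller.* Fix a power of two $H'\le H$, and let $N_{H'}$ count the times $k<T$ with age $H'$. The left side of (14) is nonpositive. Sum it over the times $k<T$ with age below $H'$, which include all safe times. They form at most $1+N_{H'}$ runs, and on each run the decrements of $\phi$ telescope to at most $C\Lambda H'$. Thus

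$$\sum_{k<T}\mathbb P\{x[k]\in\mathcal X\}\le T(\mu+C\Lambda/H)+C\Lambda H'\big(1+\mathbb E\{N_{H'}\}\big).$$

An excursion of length $\ell$ contributes at most $2\ell$ to $\sum_{H'}H'N_{H'}$, so this sum is at most $2T$. Averaging over the at least $\log H=\Lambda^2$ values of $H'$ gives

$$\mu\ge1-\delta^\star-C/\Lambda. \tag{15}$$

*The filter.* Whenever the input comes from (7), the left side of (14) is at least $-\sigma-2\varepsilon_k$. When a recovery starts, it is the maximizing action for $\theta_k$. Since $\Lambda a(1-\gamma)\le1$,

$$\phi(x,a)\le-(1-\gamma^{\Lambda a})J_-+2\varepsilon_k\le-\mu\Lambda a/2+2\varepsilon_k.$$

On return to $\mathcal X$ we have $\phi\ge0$. Over a recovery of duration $D$, the function $\phi$ therefore increases by at least $\mu D-(D-\Lambda a/2)^+-2\varepsilon_k$.

Add these inequalities up to time $T$, counting an ongoing recovery in full. Since $\phi$ is bounded, the martingale terms and the $O(\sqrt T)$ probing steps contribute $o(T)$. Hence

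$$\sum_{k<T}\mathbf 1\{x[k]\in\mathcal X\}\ge T(\mu-\sigma-C\Lambda/H)-\sum_{\text{recoveries}}(D-\Lambda a/2)^+-o(T).$$

We may assume that $\Lambda$ exceeds a constant depending on the plant, since otherwise the claim is trivial. By (12), the last summand has bounded second moment and conditional mean at most $\sum_{a\ge1}Ce^{-c\Lambda a}\le C/\Lambda$ per visit to $\mathcal X$. The martingale strong law bounds the sum by $CT/\Lambda+o(T)$. Combining this with (15) completes the proof. ∎
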